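# The Variance of Gradients in Wide Neural Networks Decreases with the Mini-batch Size at Every Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian and Klabjan (2020) conjectured that, given the initial weights, the variance of the stochastic gradient at each iteration of stochastic gradient descent (SGD) decreases with the mini-batch size $b$. They proved this for linear regression and left networks with activation functions and residual connections open. We prove the conjecture for such networks, of any fixed depth, when they are sufficiently wide, have a nondegenerate tangent kernel, and are trained with the squared loss. One finite width serves all mini-batch sizes and all iterations, and the learning rate need not be small. In fact, $b$ times the variance is strictly decreasing, and so is the expected training loss. Individual runs behave in the opposite way: for generic kernels and small learning rates, the loss is almost surely increasing in $b$ at all late iterations. Finally, among smooth generalized linear losses, the squared loss is the only one for which our monotonicity theorem holds.

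## 1 Introduction

The mini-batch size is the main control on the randomness of SGD. At fixed weights its effect is elementary, since averaging more samples gives a less noisy gradient. Over a training run the effect is harder to determine, because the mini-batch size also changes the weights at which later gradients are evaluated.

Qian and Klabjan (2020) turned this into a precise question. Fix the initial weights and the learning rates, and take the variance of the stochastic gradient at iteration $t$ over all mini-batches drawn so far. They conjectured that this variance decreases with $b$. They proved it for linear regression, and for two-layer linear networks when $b$ exceeds a threshold depending on $t$. They also hypothesized that smaller mini-batches reach a lower training loss at the price of stability. Nonlinear networks and the training loss head their list of open problems.

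We answer both questions for wide networks. Such networks are close to their linearizations, but this fact does not settle either question, for two reasons. First, the variances decay geometrically in $t$, so an additive approximation error soon exceeds the quantities being compared. Second, it is not enough that the approximation holds with high probability. A single sequence of mini-batches that traps the weights in a bad region could dominate the variance at all late iterations, however unlikely it is.

We overcome the first difficulty by showing that mini-batch noise keeps the second-moment dynamics uniformly well conditioned. Additive errors then become relative errors, and consecutive mini-batch sizes separate at an exponential rate that absorbs them. For the second, we show that a sufficiently wide network stays near its initial weights under every sequence of mini-batches.

Our contributions are as follows.

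- We prove that the variance of the stochastic gradient, the variance of the full gradient and the expected loss are strictly decreasing in $b$ at every iteration, for any model with a nondegenerate kernel and a sufficiently stable Jacobian (Theorem 1).
- We verify the stability condition for deep fully connected and residual networks, including ReLU networks (Theorem 2). Polynomial width covers any polynomial number of iterations, and exponential width covers all iterations.
- We show that the ordering of the losses is reversed on almost every run when the learning rate is small (Theorem 3). At equal iteration counts, the training-loss hypothesis is thus false in expectation and eventually true with probability one.
- We show that Theorem 1 fails, by an arbitrarily large factor, for every non-quadratic loss in a class containing cross-entropy with soft labels (Theorem 4).

Section 2 reviews related work. Section 3 states the results, and Section 4 discusses their limits. All proofs are in Appendix A.

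## 2 Literature Review

The closest work is Qian and Klabjan (2020), whose second-moment recursion for linear regression is our starting point. Bordelon and Pehlevan (2022) show that the expected error of a linear model with Gaussian features is non-increasing in the mini-batch size. Ma et al. (2018) and Jain et al. (2018) study how convergence rates for least squares depend on it. Mulayoff and Michaeli (2024) observe that linearized mini-batch SGD behaves, in mean square, like a mixture of full-batch and single-sample steps. We use this observation. We know of no earlier theorem that orders the gradient variances of all mini-batch sizes at all iterations for nonlinear networks.

The linearization of wide networks was developed by Jacot et al. (2018), Du et al. (2019), Allen-Zhu et al. (2019), Arora et al. (2019) and Chizat et al. (2019). Our Lemma 5 is an estimate of this standard kind. Oymak and Soltanolkotabi (2019) show that SGD stays near its initialization with high probability. Our bound for all mini-batch sequences rests instead on the finite length of unrestricted products of relaxed projections (Vladimirov et al., 2000; Güntürk and Thao, 2019). Lemma 2 is a quantitative form of that known fact, and the use of the maximal length as a norm also comes from that literature.

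Agaskar et al. (2014) distinguish mean-square from typical rates for the Kaczmarz method. Small-noise expansions of Lyapunov exponents are classical (Auslender and Mil'shtein, 1982), and the proof of Theorem 3 uses one. Gess and Heydecker (2026) study typical behavior and rare spikes of SGD at large learning rates.

## 3 Analysis

Let $f(w)\in\mathbb R^n$ be the outputs of a model on $n$ training inputs, and let $y$ be the labels. Put $r(w)=f(w)-y$ and $L(w)=\|r(w)\|^2/(2n)$. Let $J(w)$ be the Jacobian computed by backpropagation, so that $\nabla L=J^\top r/n$.

The mini-batches $\mathcal B_t$ are independent uniform subsets of $[n]$ of size $b$. With $D_t=b^{-1}\operatorname{diag}(\mathbf 1_{\mathcal B_t})$ and $r_t^b=r(w_t^b)$, SGD is

$$g_t^b=J(w_t^b)^\top D_tr_t^b,\qquad w_{t+1}^b=w_t^b-\alpha_tg_t^b .$$

The learning rates $\alpha_t$ are deterministic and do not depend on $b$. We drop the superscript $b$ when it is clear. Expectations are conditional on $w_0$. For a random vector $X$ we write $\|X\|_{L^2}^2=\mathbb E\|X\|^2$ and $\operatorname{var}(X)=\mathbb E\|X-\mathbb EX\|^2$.

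Let $J_0=J(w_0)$, and let $K=J_0J_0^\top$ be the initial tangent kernel. Define

$$c_b=\frac{n-b}{b(n-1)},\qquad \Gamma(M)=\operatorname{diag}(M)-\frac Mn .$$

By Cauchy–Schwarz, $\Gamma$ preserves the positive semidefinite order. Also $\Gamma(I)=(1-1/n)I$. Counting subsets gives

$$\mathbb E[D_tMD_t]=\frac M{n^2}+\frac{c_b}{n}\Gamma(M).\tag{1}$$

**Assumption 1.** We have $n\ge3$ and $r_0\neq0$. For some $\lambda\in(0,1]$ and all $i,j,t$,

$$K\succeq\lambda I,\qquad \lambda\le|K_{ij}|\le\frac1\lambda,\qquad \lambda\le\alpha_t\le\bar\alpha:=\frac{2-\lambda}{\max_iK_{ii}} .$$

Put $\nu=n/\lambda$. We write $x\lesssim y$ if $x\le\nu^Cy$ for an absolute constant $C$, and $x\asymp y$ if $x\lesssim y\lesssim x$. For symmetric matrices these symbols refer to the positive semidefinite order.

### 3.1 Models with a Stable Jacobian

**Definition 1.** The model is *$(\varepsilon,R)$-linear* if, for all $w,w'$ within distance $R$ of $w_0$,

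$$\|J(w)-J_0\|\le\varepsilon,\qquad \|f(w')-f(w)-J_0(w'-w)\|\le\varepsilon\|w'-w\|.$$

Fix a horizon $T\in\{1,2,\dots\}\cup\{\infty\}$ and put

$$\Lambda=\big(\nu\min\{T,\nu^{n^2}\}\big)^{C_*},$$

where $C_*$ is a sufficiently large absolute constant. Note that $\Lambda$ is finite even when $T=\infty$.

**Assumption 2.** The model is $(\varepsilon,R)$-linear with $\varepsilon\le1/\Lambda$ and $R\ge\Lambda\|r_0\|$.

The residuals of the linearized model obey $\tilde r_{s+1}=A_s\tilde r_s$, where $A_s=I-\alpha_sKD_s$ and $\tilde r_0=r_0$. With $\bar A_s=I-\alpha_sK/n$, equation (1) gives

$$\mathcal T_{s,b}(\Phi):=\mathbb E[A_s^\top\Phi A_s]=\bar A_s\Phi\bar A_s+\frac{\alpha_s^2c_b}{n}\Gamma(K\Phi K).\tag{2}$$

For fixed $t$ and $b<n$, set $\Phi_t=I$ and $\Phi_s=\mathcal T_{s,b}(\Phi_{s+1})$. Then $x^\top\Phi_sx$ is the expected squared norm at time $t$ of a linearized residual that equals $x$ at time $s$. For full-batch descent these matrices generally become exponentially ill conditioned. Lemma 1 shows that any smaller mini-batch prevents this.

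**Lemma 1.** Under Assumption 1, for all $b<n$ and $s<t$,

$$\lambda_{\min}(\Phi_s)\asymp\|\Phi_s\|\asymp\|\Phi_{s+1}\|\asymp\lambda_{\min}(\Phi_{s+1}).$$

Moreover, $\mathcal T_{s,b+1}(\Phi_{s+1})\preceq(1-\gamma)^2\Phi_s$, where $\gamma=\nu^{-C}$ for an absolute constant $C>0$.

The next two lemmas hold for every sequence of mini-batches.

**Lemma 2.** Under Assumption 1, let $x_{s+1}=(I-\bar\alpha Ke_{i_s}e_{i_s}^\top)x_s$ for arbitrary indices $i_s$. Then

$$\sum_{s\ge0}|(x_s)_{i_s}|\le(4\nu^2)^{2n^2}\lambda^{-1/2}\|x_0\|.$$

**Lemma 3.** Under Assumptions 1 and 2, for every $b$ and every sequence of mini-batches, $\|w_s-w_0\|\le R$ for all $s\le T$. For $s<T$,

$$r_{s+1}=A_sr_s+\xi_s,\qquad \|\xi_s\|\lesssim\varepsilon\|D_sr_s\|.\tag{3}$$

Lemmas 1 and 3 give a comparison with the linearized model in relative error.

**Lemma 4.** Under Assumptions 1 and 2, let $b<n$, $t\le T$ and $\rho=\|\tilde r_t^b\|_{L^2}$. Drive $r^b$ and $\tilde r^b$ by the same mini-batches. Then $\rho>0$ and, for some $\delta\lesssim\varepsilon$,

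$$\|r_t^b\|_{L^2}\ge(1-\delta)^t\rho,\qquad \|r_t^{b+1}\|_{L^2}\le(1-\gamma+\delta)^t\rho,\qquad \|r_t^b-\tilde r_t^b\|_{L^2}\le\big((1+\delta)^t-1\big)\rho .$$

**Theorem 1.** Under Assumptions 1 and 2, the following hold for every integer $1\le t\le T$.

1. The ratio $\operatorname{var}(g_t^b)/c_b$ is positive and strictly decreasing in $b\in[n-1]$. Hence $\operatorname{var}(g_t^b)$ and $b\operatorname{var}(g_t^b)$ are strictly decreasing in $b\in[n]$.
2. The variance $\operatorname{var}(\nabla L(w_t^b))$ is strictly decreasing in $b\in[n]$.
3. For $b<n$, the expected loss is positive and
$$\mathbb EL(w_t^b)\ge(1+\gamma/2)^{2t}\,\mathbb EL(w_t^{b+1}).$$

At $t=0$ the variance of $g_0^b$ is proportional to $c_b$, by (1). Theorem 1 makes no reference to an architecture, so it also applies to models of any size that start near a solution.

**Corollary 1.** Let $n\ge3$, let $f$ be continuously differentiable, and let $f(w^*)=y$. Suppose that $K^*=J(w^*)J(w^*)^\top$ is positive definite with no zero entry, and that the learning rates lie in a compact subinterval of $(0,2/\max_iK_{ii}^*)$. Then the conclusions of Theorem 1 hold for all $t\ge1$ and every $w_0$ sufficiently close to $w^*$ with $r_0\ne0$.

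### 3.2 Wide Fully Connected and Residual Networks

Consider a network with $H$ hidden layers of width $m$, acting on unit inputs:

$$h^1=W^1x,\qquad h^{l+1}=\chi h^l+\frac{W^{l+1}\phi(h^l)}{\sqrt m},\qquad f(w;x)=\frac{a^\top\phi(h^H)}{\sqrt m}.$$

Here $\chi=0$ gives a fully connected network and $\chi=1$ a residual one. All weights are trained, starting from independent standard normal values.

The activation $\phi$ is Lipschitz and not identically zero. Its derivative is Lipschitz on each of $(-\infty,0)$ and $(0,\infty)$, and backpropagation may use any fixed value for $\phi'(0)$. This covers ReLU, leaky ReLU, tanh and GELU. Below, $C_0$ denotes constants depending only on $\phi$ and $H$.

**Lemma 5.** With probability at least $1-C_0n/m$ over $w_0$, the network is $(\varepsilon,R)$-linear for every $R\in[1,\sqrt m]$, with

$$\varepsilon=C_0\sqrt{n\log m}\,(R^2/m)^{1/6}.$$

**Theorem 2.** With probability at least $1-C_0n/m$ over $w_0$, the following is true. Whenever Assumption 1 holds and

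$$m\ge C_0\Lambda^{14}(1+\|r_0\|)^3,$$

all conclusions of Theorem 1 hold up to the horizon $T$, which may be infinite.

For deep ReLU networks the conditions on the kernel are automatic.

**Corollary 2.** Let $\phi(u)=\sqrt2\max(u,0)$, $\chi=0$ and $H\ge2$. Fix $n\ge3$ pairwise non-parallel unit inputs, any labels, and a compact interval $\mathcal I\subset(0,2/(H+1))$. With probability tending to one as $m\to\infty$,

$$\operatorname{var}(g_t^1)>\operatorname{var}(g_t^2)>\dots>\operatorname{var}(g_t^n),\qquad \mathbb EL(w_t^1)>\mathbb EL(w_t^2)>\dots>\mathbb EL(w_t^n),$$

simultaneously for all $t\ge1$ and all learning rate schedules with values in $\mathcal I$.

### 3.3 The Loss of a Single Run

Theorem 1 says that a smaller mini-batch has a larger expected loss. At late iterations, however, that expectation can be carried by rare runs.

**Theorem 3.** Let $n\ge3$, and let $K_*$ be positive definite with no zero entry. Suppose that its smallest eigenvalue $\lambda_*$ is simple, with a unit eigenvector $v$ whose entries are not all equal in absolute value. For every sufficiently small constant learning rate $\alpha$ and every $\zeta>0$, there is $\varepsilon>0$ with the following property.

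If the model is $(\varepsilon,\|r_0\|/\varepsilon)$-linear, $\|K-K_*\|\le\varepsilon$ and $|v^\top r_0|\ge\zeta\|r_0\|>0$, then almost surely

$$L(w_t^1)<L(w_t^2)<\dots<L(w_t^n)\qquad\text{for all sufficiently large }t.$$

The proof shows that the exponential rate of $\|r_t^b\|$ is, up to an arbitrarily small multiple of $\alpha^2$,

$$\ell_b=\log\Big(1-\frac{\alpha\lambda_*}{n}\Big)-\frac{\alpha^2c_b\,\omega}{2},\qquad \omega=\lambda_*^2\Big(\frac1n\sum_iv_i^4-\frac1{n^2}\Big)>0.\tag{4}$$

The same model satisfies Theorem 1 with $T=\infty$. Its expected losses and its realized losses are therefore eventually ordered in exactly opposite ways. By Lemma 5, wide networks meet the linearity requirement.

### 3.4 Other Loss Functions

Now let the loss of sample $i$ be $\psi(f_i(w))-y_if_i(w)$, and let $L$ be the average of these losses. The choice $\psi(u)=u^2/2$ gives the squared loss, up to a constant. The choice $\psi(u)=\log(1+e^u)$ gives cross-entropy with labels in $(0,1)$.

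**Theorem 4.** Let $\psi\in C^4(\mathbb R)$ be non-quadratic, with $0<\psi''\le1$. Fix any constant learning rate $\alpha\in(0,1/2]$, any $b\ge1$ and any $M>0$. There exist a linear model $f(w)=Xw$, realizable labels $y=\psi'(Xw^*)$, initial weights and an iteration $t$ such that

$$\operatorname{var}(g_t^{b+1})>M\operatorname{var}(g_t^b),\qquad \mathbb EL(w_t^{b+1})-\min L>M\big(\mathbb EL(w_t^b)-\min L\big).$$

The kernel and the learning rate satisfy the bounds of Assumption 1 for some $\lambda$.

A linear model is $(0,\infty)$-linear. Within this class of losses, the conclusion of Theorem 1 therefore characterizes the quadratic ones.

## 4 Summary and Future Work

We have proved the variance conjecture for sufficiently wide nonlinear networks with the squared loss, at all mini-batch sizes and all iterations. We have also shown that the loss is ordered oppositely in expectation and on single runs, and that the choice of loss is essential.

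The results have limits. They concern the regime in which the Jacobian changes little. The infinite horizon requires width exponential in $n^2\log\nu$, and we do not know whether polynomial width suffices. The learning rates are bounded below, so a schedule tending to zero is covered only on finite horizons. The reversal in Theorem 3 is of second order in the learning rate and may appear only when the loss is very small. Theorem 4 uses soft labels. We do not address hard-label cross-entropy, adaptive methods or generalization.

## A Proofs

### A.1 Proofs of Results in Section 3.1

For $b<n$ we have $c_b\ge c_b-c_{b+1}\ge n^{-2}$. Also $\alpha_s\asymp\bar\alpha\asymp1$ and $\|K\|,\|J_0\|,\|A_s\|\lesssim1$. None of the exponents hidden in $\lesssim$ depends on $C_*$, which is chosen last. We write $\lambda_2(M)$ for the second largest eigenvalue of $M$.

**Proof of Lemma 1.** Let $\mathcal T$ be any of the maps $\mathcal T_{s,b}$, with learning rate $\alpha$. By (2), for $\Phi\succeq0$,

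$$\|\mathcal T\Phi\|\lesssim\|\Phi\|,\qquad \lambda_{\min}(\mathcal T\Phi)\gtrsim\lambda_{\min}(\Phi).\tag{5}$$

We show that any three consecutive maps send $\Phi$ to a matrix $\gtrsim\|\Phi\|I$. Normalize $\|\Phi\|=1$.

*Step 1: $\lambda_2(\mathcal T\Phi)\gtrsim1$.* Let $x$ be a unit top eigenvector of $\Phi$, and put $u=Kx$. Since $c_1=1$ and $c_n=0$, we have $\mathcal T_{s,b}=c_b\mathcal T_{s,1}+(1-c_b)\mathcal T_{s,n}$. Therefore

$$\mathcal T\Phi\succeq\frac{c_b}n\sum_kv_kv_k^\top,\qquad v_k=x-\alpha u_ke_k .$$

Choose $i$ with $|u_i|\ge\lambda/\sqrt n$. There is $j\ne i$ with $\max(|x_j|,|u_j|)\gtrsim1$. Indeed, if $|x_j|\le\lambda^2/(4n)$ for all $j\ne i$, then $|x_i|\ge1/2$, and so $|u_j|\ge\lambda/2-\lambda/4$ for every $j$.

Take a third index $k$. Restricted to coordinates $(i,j)$, the vectors $v_k-v_i$, $v_k-v_j$ and $v_k$ are

$$(\alpha u_i,0),\qquad(0,\alpha u_j),\qquad(x_i,x_j).$$

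Two of these have a determinant of absolute value $\gtrsim1$, and all have norm $\lesssim1$. Hence the second singular value of $[v_1,\dots,v_n]$ is $\gtrsim1$.

*Step 2: for nonzero $M\succeq0$,*

$$\Gamma(M)\succeq\frac{\lambda_2(M)}{n\|M\|}\operatorname{diag}(M).$$

Write $M=\Delta^{1/2}\Xi\Delta^{1/2}$, where $\Delta=\operatorname{diag}(M)$, $\Xi\succeq0$ and $\operatorname{tr}\Xi\le n$. Then $\lambda_2(\Xi)\ge\lambda_2(M)/\|M\|$ and $\|\Xi\|\le n-\lambda_2(\Xi)$. The claim follows from $\Gamma(M)=\Delta^{1/2}(I-\Xi/n)\Delta^{1/2}$.

*Step 3.* Let $\Phi',\Phi'',\Phi'''$ be the successive images of $\Phi$. By Step 1 and (5), the two largest eigenvalues of $\Phi'$ and of $\Phi''$ are $\asymp1$. By (2) and Step 2, for some $j$,

$$\Phi''\gtrsim\operatorname{diag}(K\Phi'K)\gtrsim e_je_j^\top .$$

Applying Step 2 again,

$$\Phi'''\gtrsim\operatorname{diag}(K\Phi''K)\gtrsim\operatorname{diag}(K_{1j}^2,\dots,K_{nj}^2)\gtrsim I .$$

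Together with (5), this proves $\lambda_{\min}(\Phi_s)\asymp\|\Phi_s\|$ for $s\le t-3$. For larger $s$ it follows from (5) and $\Phi_t=I$. The comparison of $\Phi_s$ with $\Phi_{s+1}$ then follows from (5). Finally,

$$\Phi_s-\mathcal T_{s,b+1}(\Phi_{s+1})=\frac{\alpha_s^2(c_b-c_{b+1})}n\Gamma(K\Phi_{s+1}K)\gtrsim\lambda_{\min}(\Phi_{s+1})I\gtrsim\Phi_s .\qquad∎$$

**Proof of Lemma 2.** Put $z=K^{-1/2}x$ and $k_i=K^{1/2}e_i$. Then $x_i=\langle k_i,z\rangle$ and $\|k_i\|\le\lambda^{-1/2}$. A step with index $i$ replaces $z$ by $z-\bar\alpha x_ik_i$. It lowers $\|z\|^2$ by

$$\bar\alpha(2-\bar\alpha K_{ii})x_i^2\ge\lambda^2x_i^2.\tag{6}$$

For a finite stretch of consecutive steps, let $\Delta$ be the total decrease of $\|z\|^2$, and call $\sum_s|(x_s)_{i_s}|$ its length. Put $q=4\nu^2$. We prove by induction on $k$ that a stretch using at most $k$ distinct indices satisfies

$$\operatorname{diam}\{z_s\}\le q^k\sqrt\Delta,\qquad \text{length}\le q^{2k^2}\sqrt\Delta .$$

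The case $k=0$ is trivial. Suppose the stretch uses a set $S$ of exactly $k$ indices. Let $P$ project orthogonally onto $\operatorname{span}\{k_i:i\in S\}$. Only $Pz$ changes, its norm does not increase, and $\|Pz\|^2\le\lambda^{-1}\sum_{i\in S}x_i^2$.

Cut the stretch into consecutive minimal blocks that each use all of $S$, followed by a remainder that does not. Without its last step, each block uses $k-1$ indices. Let $\Delta_j$ be the decrease in block $j$. Let $p_j$ and $p_{j+1}$ be the values of $\|Pz\|$ at its start and end.

Every $i\in S$ is used in block $j$, and at that moment $|x_i|\le\sqrt{\Delta_j}/\lambda$ by (6). By the inductive diameter bound, $|x_i|\le2q^{k-1}\sqrt{\Delta_j}/\lambda$ at the start of the block. Hence

$$2p_j\le q^k\sqrt{\Delta_j}.$$

The whole stretch has diameter at most $2p_1$, which proves the first bound.

Next, $\Delta_j=p_j^2-p_{j+1}^2\le2p_j(p_j-p_{j+1})$, so $\sqrt{\Delta_j}\le q^k(p_j-p_{j+1})$. The differences $p_j-p_{j+1}$ sum to at most $\sqrt\Delta$. Adding the lengths of the blocks and of the remainder gives

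$$\text{length}\le\big(q^{2(k-1)^2}+\lambda^{-1}\big)q^k\sqrt\Delta+q^{2(k-1)^2}\sqrt\Delta\le q^{2k^2}\sqrt\Delta .$$

The lemma follows from $k\le n$ and $\Delta\le\|z_0\|^2\le\|x_0\|^2/\lambda$. ∎

**Proof of Lemma 3.** If $w_s$ lies in the ball of radius $R$, then $\|w_{s+1}-w_s\|\lesssim\|D_sr_s\|$. If $w_{s+1}$ also lies in it, Definition 1 gives (3). So assume that $w_0,\dots,w_s$ lie in the ball, with $s<T$. We show that $w_{s+1}$ does.

With $U_i=I-\bar\alpha Ke_ie_i^\top$, each $A_j$ is a convex combination:

$$A_j=\Big(1-\frac{\alpha_j}{\bar\alpha}\Big)I+\frac{\alpha_j}{\bar\alpha}\cdot\frac1b\sum_{i\in\mathcal B_j}U_i.\tag{7}$$

Suppose first that $T\le\nu^{n^2}$. By (6) and (7), $A_j$ does not increase the norm $\|K^{-1/2}x\|$. By (3), each step multiplies this norm of the residual by at most $1+\nu^C\varepsilon\le1+1/T$. Thus $\|r_j\|\lesssim\|r_0\|$ for $j\le s$, and $\|w_{s+1}-w_0\|\lesssim T\|r_0\|$. This is at most $R$ when $C_*$ is large.

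Suppose now that $T>\nu^{n^2}$. Let $N(x)$ be the supremum of the sum in Lemma 2 over all index sequences, with $x_0=x$. It is a seminorm, and it satisfies

$$N(x)\le\nu^{Cn^2}\|x\|,\qquad N(U_ix)+|x_i|\le N(x).$$

By (7),

$$N(A_jr_j)\le N(r_j)-\frac{\alpha_j}{\bar\alpha}\|D_jr_j\|_1 .$$

For $j<s$, equation (3) and $\varepsilon\le\nu^{-C_*n^2}$ show that $N(\xi_j)$ is at most half of the subtracted term. Hence $\|D_jr_j\|\lesssim N(r_j)-N(r_{j+1})$. The same display gives $\|D_sr_s\|\lesssim N(r_s)$. Summing, we obtain $\|w_{s+1}-w_0\|\lesssim N(r_0)$, which is at most $R$ when $C_*$ is large. ∎

**Proof of Lemma 4.** Put $a_s=\|\Phi_s^{1/2}r_s^b\|_{L^2}$. Then $a_0=\rho>0$ and $a_t=\|r_t^b\|_{L^2}$. Since $D_s$ is independent of $r_s$,

$$\|\Phi_{s+1}^{1/2}A_sr_s\|_{L^2}=a_s .$$

By (3) and Lemma 1, $\|\Phi_{s+1}^{1/2}\xi_s\|_{L^2}\le\delta a_s$ with $\delta\lesssim\varepsilon$. Thus

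$$(1-\delta)a_s\le a_{s+1}\le(1+\delta)a_s,$$

which gives the first bound.

Now measure the run with mini-batch size $b+1$ using the same matrices $\Phi_s$. By Lemma 1 the main term contracts by the factor $1-\gamma$, and the error term is bounded as before. This gives the second bound.

Finally,

$$r_t-\tilde r_t=\sum_{s<t}A_{t-1}\cdots A_{s+1}\xi_s .$$

The mini-batches after time $s$ are independent of $\xi_s$. The $s$-th term therefore has $L^2$ norm $\|\Phi_{s+1}^{1/2}\xi_s\|_{L^2}\le\delta(1+\delta)^s\rho$. Summing gives the third bound. ∎

**Proof of Theorem 1.** Take $C_*$ large enough that $\delta\le\gamma/4$. Then $(1-\delta)/(1-\gamma+\delta)\ge1+\gamma/2$, and Lemma 4 proves part 3.

*Size of the variances.* We claim that, for $b<n$,

$$\operatorname{var}(g_t^b)\asymp\operatorname{var}(\nabla L(w_t^b))\asymp\mathbb E\|r_t^b\|^2.\tag{8}$$

The upper bounds are immediate. For the lower bounds, note that $\sqrt{\operatorname{var}}$ is a seminorm dominated by the $L^2$ norm.

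The gradient $g_t$ differs from $J_0^\top D_tr_t$ by at most $\varepsilon\|r_t\|$. By (1), the latter has conditional variance $(c_b/n)\,r_t^\top\Gamma(K)r_t\gtrsim\|r_t\|^2$ given $w_t$.

Similarly, $\nabla L(w_t)$ differs from $J_0^\top A_{t-1}r_{t-1}/n$ by $\lesssim\varepsilon\|r_{t-1}\|$. Given $w_{t-1}$, the latter has conditional variance

$$\alpha_{t-1}^2c_bn^{-3}\,r_{t-1}^\top\Gamma(K^3)r_{t-1}\gtrsim\|r_{t-1}\|^2 .$$

Since $\|r_{t-1}\|\gtrsim\|r_t\|$, this proves (8).

Both variances vanish at $b=n$, so (8) settles the pair $(n-1,n)$. From now on let $b\le n-2$.

*Late iterations.* We have $c_b\asymp c_{b+1}\asymp1$. By (8) and part 3, the ratio of each quantity in parts 1 and 2 at $b$ to the same quantity at $b+1$ is $\gtrsim(1+\gamma/2)^{2t}$. It exceeds one for $t\ge t_1$, where $t_1\lesssim1$.

*Early iterations.* Let $1\le t<t_1$. Put $\tilde g=J_0^\top D_t\tilde r_t$ and $\tilde G=J_0^\top\tilde r_t/n$. By (1), the matrix $M_s=\mathbb E\tilde r_s\tilde r_s^\top$ satisfies

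$$M_{s+1}=\bar A_sM_s\bar A_s+\frac{\alpha_s^2c}{n}K\Gamma(M_s)K,\qquad c=c_b .$$

Hence $M_t(c)=\sum_kc^kM_{t,k}$, where the $M_{t,k}\succeq0$ do not depend on $b$ and $M_{t,0}=\mathbb E\tilde r_t\,\mathbb E\tilde r_t^\top$. It follows that

$$\operatorname{var}(\tilde G)=\frac1{n^2}\sum_{k\ge1}c^k\operatorname{tr}(KM_{t,k}),\qquad \frac{\operatorname{var}(\tilde g)}c=\frac1n\operatorname{tr}\big(\Gamma(K)M_t(c)\big)+\frac{\operatorname{var}(\tilde G)}c.\tag{9}$$

Let $\rho=\|\tilde r_t^b\|_{L^2}$. Lemma 4, applied to the linearized model itself, gives $\|\tilde r_t^{b+1}\|_{L^2}\le(1-\gamma)^t\rho$. So $M_t(c_b)-M_t(c_{b+1})$ is positive semidefinite with trace at least $\gamma\rho^2$. Moreover $K\gtrsim I$, $\Gamma(K)\gtrsim I$, and $\operatorname{var}(\tilde G)/c$ is non-decreasing in $c$. Both quantities in (9) therefore drop by $\gtrsim\rho^2$ when $b$ is replaced by $b+1$.

Since $t\lesssim1$, the third bound of Lemma 4 shows that, for both mini-batch sizes,

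$$\|g_t-\tilde g\|_{L^2}+\|\nabla L(w_t)-\tilde G\|_{L^2}\lesssim\varepsilon\rho .$$

Passing to the true gradients thus changes the quantities in (9) by $\lesssim\varepsilon\rho^2$. For large $C_*$, both drops remain strictly positive.

The last assertion of part 1 holds because $c_b$ and $bc_b$ are strictly decreasing. ∎

**Proof of Corollary 1.** Assumption 1 holds with a single $\lambda$ for all $w_0$ near $w^*$ with $r_0\neq0$. Take $T=\infty$. As $w_0\to w^*$, the radius $\Lambda\|r_0\|$ tends to zero. Continuity of $J$ then gives Assumption 2. ∎

### A.2 Proofs of Results in Section 3.2

**Proof of Lemma 5.** Constants in this proof depend only on $\phi$ and $H$. Fix an input. Backpropagation computes

$$u^H=a,\qquad u^l=\frac{(W^{l+1})^\top p^{l+1}}{\sqrt m},\qquad p^l=\chi p^{l+1}+\phi'(h^l)\odot u^l,$$

with $p^{H+1}=0$. The gradients with respect to $a$, $W^{l+1}$ and $W^1$ are

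$$\phi(h^H)/\sqrt m,\qquad p^{l+1}\phi(h^l)^\top/m,\qquad p^1x^\top/\sqrt m .\tag{10}$$

The following hold at initialization with probability at least $1-C/m$.

(a) *We have $\|a\|,\|h^1\|\le2\sqrt m$, and $\|W^l\|\le3\sqrt m$ for $l\ge2$.* These are standard Gaussian bounds. They imply $\|h^l\|,\|\phi(h^l)\|,\|p^l\|\le C\sqrt m$.

(b) *For all $s\in[m^{-1/3},1]$, at most $Cms$ coordinates of each $h^l$ lie in $[-s,s]$.* Given the earlier layers, the coordinates of $h^l$ are independent Gaussians with a common variance. Suppose that this variance lies in $[c,C]$, as it does for $l=1$. At least half of the means are bounded by a constant. Chernoff's bound then gives $\|\phi(h^l)\|^2\ge c'm$, which bounds the next variance from below. The conditional densities are thus bounded in every layer. Another Chernoff bound, applied at dyadic values of $s$, proves the claim.

(c) *We have $\|u^l\|_\infty\le C\sqrt{\log m}$.* Given the hidden weights, $u^l$ is the image of the Gaussian vector $a$ under a linear map of bounded norm.

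Let $\|w-w_0\|\le R\le\sqrt m$, and let $\Delta$ denote the change from initialization. By (a) and forward induction, $\|\Delta h^l\|\le CR$.

By (b), the number of coordinates with $|\Delta h_j^l|\ge|h_j^l(w_0)|$ is at most $Cms+CR^2/s^2$. For $s=(R^2/m)^{1/3}$ this is $C(mR)^{2/3}$. Every other coordinate stays on the same side of zero. Hence

$$\|\Delta\phi'(h^l)\|\le C(mR)^{1/3}.$$

By (a), (c) and backward induction, $\|\Delta p^l\|\le C(mR)^{1/3}\sqrt{\log m}$. Each gradient in (10) therefore changes by at most $C\sqrt{\log m}\,(R^2/m)^{1/6}$. A union bound over the inputs gives the first inequality of Definition 1.

For the second, restrict the network to the segment from $w$ to $w'$. Each pre-activation $h$ is absolutely continuous, and $h'=0$ almost everywhere on $\{h=0\}$. So $(\phi\circ h)'=\phi'(h)h'$ almost everywhere, whatever the value of $\phi'(0)$. Thus $f(w')-f(w)$ is the integral of $J\,(w'-w)$ along the segment, and the second inequality follows from the first. ∎

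**Proof of Theorem 2.** Apply Lemma 5 with $R=\Lambda(1+\|r_0\|)\le\sqrt m$. Since $n\le\Lambda$,

$$\varepsilon\le C\Lambda^{5/6}(1+\|r_0\|)^{1/3}m^{-1/7}\le1/\Lambda .$$

Assumption 2 holds, and Theorem 1 applies. ∎

**Proof of Corollary 2.** Define

$$\kappa_0(u)=1-\frac{\arccos u}\pi,\qquad \kappa_1(u)=u\kappa_0(u)+\frac{\sqrt{1-u^2}}\pi .$$

Let $\Sigma_0=\Theta_0$ be the Gram matrix of the inputs, and define entrywise

$$\Sigma_l=\kappa_1(\Sigma_{l-1}),\qquad \Theta_l=\Sigma_l+\Theta_{l-1}\odot\kappa_0(\Sigma_{l-1}).$$

We use two published facts. The kernel $K$ converges in probability to $\Theta_H$ as $m\to\infty$ (Arora et al., 2019, Theorem 3.1). The matrix $\Sigma_0\odot\kappa_0(\Sigma_0)$ is positive definite for pairwise non-parallel inputs (Du et al., 2019, Theorem 3.1).

The matrices $\Sigma_l$ and $\kappa_0(\Sigma_l)$ are Gram matrices with unit diagonal. By the Schur product theorem, $\Theta_H$ is positive definite. Its diagonal entries equal $H+1$.

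Its entries are also positive. The function $\kappa_1$ is nonnegative and increasing, with $\kappa_1(0)=1/\pi$. So, entrywise, $\Theta_1\ge-1/\pi$ and $\Sigma_l\ge1/\pi$ for $l\ge2$. Off the diagonal we have $\kappa_0(\Sigma_1)<1$, which gives $\Theta_2>0$. By induction, $\Theta_H>0$ entrywise.

Finally, $\|r_0\|$ is bounded in probability, and it is nonzero with probability tending to one. Assumption 1 thus holds with a fixed $\lambda$, with probability tending to one. Apply Theorem 2 with $T=\infty$. ∎

### A.3 Proof of the Result in Section 3.3

**Proof of Theorem 3.** Constants here depend only on $K_*$. We first fix a small $\theta>0$, then choose $\alpha$ small, and then $\varepsilon$.

Let $b<n$, and consider the linear recursion

$$z_{s+1}=(I-\alpha H_s)z_s,\qquad H_s=K_*^{1/2}D_sK_*^{1/2},\qquad\|z_0\|=1 .$$

This is the linearized residual for the kernel $K_*$, in the coordinates $z=K_*^{-1/2}r$. Put $\beta=1-\alpha\lambda_*/n$ and $Y_s=1-\langle v,z_s\rangle^2/\|z_s\|^2$.

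*The direction approaches $\pm v$ in time polynomial in $1/\alpha$.* Let $k=\lceil\alpha^{-2}\rceil$. Apply Lemma 1 to $K_*$ with $\lambda=\alpha$ and $t=k$. Jensen's inequality gives $v^\top\Phi_0v\ge\beta^{2k}$, so for every unit $z_0$,

$$\mathbb E\|z_k\|^2\ge\alpha^C\beta^{2k}.$$

One step multiplies the fourth moment by at most $1-4\alpha\lambda_*/n+C\alpha^2$. Hence $\mathbb E\|z_k\|^4\le C\beta^{4k}$.

While $Y_s>\theta$, the spectral gap gives

$$\mathbb E[\|z_{s+1}\|^2\mid z_s]\le\beta^2(1-c\theta\alpha)\|z_s\|^2 .$$

The paths with $Y_s>\theta$ for all $s<k$ therefore contribute at most $\beta^{2k}e^{-c\theta/\alpha}$ to $\mathbb E\|z_k\|^2$. By Cauchy–Schwarz, the other paths have probability at least $c\alpha^{2C}$. Repeating the argument every $k$ steps, the first time at which $Y_s\le\theta$ has mean at most $\alpha^{-C_1}$, uniformly in $z_0$.

*The direction then stays near $\pm v$.* The increments of $Y_s$ are $O(\alpha)$, with conditional mean at most $-c\alpha Y_s(1-Y_s)+C\alpha^2$. Thus $\exp(c'\theta Y_s/\alpha)$ is a supermartingale while $\theta\le Y_s\le2\theta$. Each excursion above $\theta$ exceeds $2\theta$ with probability at most $Ce^{-c'\theta^2/\alpha}$.

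*The rate near $\pm v$.* While $Y_s\le2\theta$, the increment of $\log|\langle v,z_s\rangle|$ is $\log(1-\alpha X_s)$, where

$$X_s=\frac{v^\top H_sz_s}{v^\top z_s}.$$

This variable is bounded, and its conditional mean is exactly $\lambda_*/n$. By (1), its conditional variance is $c_b\omega+O(\sqrt\theta)$. The conditional mean of the increment is therefore $\ell_b+O(\alpha^2\sqrt\theta+\alpha^3)$, with $\ell_b$ as in (4).

Every step changes $\log\|z_s\|$ by $O(\alpha)$. Also $\log\|z_s\|-\log|\langle v,z_s\rangle|$ is bounded when $Y_s\le2\theta$. On a block of length $B=\lceil\alpha^{-C_1-3}\rceil$, the three estimates give, uniformly in $z_0$,

$$\frac1B\,\mathbb E\log\frac{\|z_B\|}{\|z_0\|}=\ell_b+O(\alpha^2\sqrt\theta+\alpha^3).\tag{11}$$

*The nonlinear model.* For small $\varepsilon$, Lemma 3 applies with $T=\infty$. Hence $K_*^{-1/2}r_s$ follows the linear recursion with a relative error tending to zero with $\varepsilon$, at every step and for every sequence of mini-batches.

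The matrices $I-\alpha H_s$ are invertible and $B$ is fixed. So, for small $\varepsilon$, estimate (11) holds for the true residual on every block, conditionally on the past. The block increments are bounded. By the strong law for martingales, almost surely both the lower and the upper limit of $t^{-1}\log\|r_t^b\|$ equal

$$\ell_b+O(\alpha^2\sqrt\theta+\alpha^3).$$

For $b=n$ the recursion is deterministic. Since $|v^\top r_0|\ge\zeta\|r_0\|$, the linear recursion reaches $Y\le\theta/2$ within a time bounded in terms of $\alpha,\theta,\zeta$. For small $\varepsilon$, the true residual reaches $Y\le\theta$ by then. The negative drift keeps it in $Y\le2\theta$ forever, and the same estimate of the rate holds with $c_n=0$.

Finally, $\ell_{b+1}-\ell_b\ge\alpha^2\omega/(2n^2)$. For small $\theta$ and $\alpha$ this gap exceeds the errors, which proves the ordering. ∎

### A.4 Proof of the Result in Section 3.4

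**Proof of Theorem 4.** We construct a kernel with one slowly decaying mode. The nonlinearity of $\psi'$ excites this mode by an amount that depends on the mini-batch size. We then choose the initial weights to cancel the excitation for size $b$.

*Construction.* Choose $a$ with $\psi'''(a)\ne0$, and define

$$\sigma(u)=\frac{\psi'(a+u)-\psi'(a)}{\psi''(a)}=u+\beta u^2+O(|u|^3),\qquad\beta\ne0 .$$

Put $\eta=\alpha\psi''(a)$. Then $\eta\le1/2$ and $0\le\eta\sigma(u)/u\le1/2$. Let $\mu=1/12$, let $n$ be even, and take

$$K=I-\frac{1-\mu}n\mathbf 1\mathbf 1^\top,\qquad X=K^{1/2},\qquad y_i=\psi'(a).$$

The eigenvalues of $K$ are $1$ and $\mu$, and no entry is zero. The bounds of Assumption 1 therefore hold for some $\lambda$, and the labels are realizable.

Write $u=Xw-a\mathbf 1$. For a small $s>0$, start half of the coordinates of $u$ at $m_0+s$ and half at $m_0-s$, where

$$m_0=A(\eta/b)s^2,\qquad A(h)=\frac{\beta\mu}{2-h-\mu}.$$

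Let $\tau_*=3\log(1/s)$ and $t=\lfloor n\tau_*/\eta\rfloor$. We fix $s$ first and then let $n\to\infty$. Constants $c,C$ depend on neither $s$ nor $n$.

*A priori bounds.* Run SGD with mini-batch size $b'\in\{b,b+1\}$, and put $h=\eta/b'$. Each step subtracts $h\sigma(u_i)$ from the sampled coordinates. It also adds $(1-\mu)\eta\hat\sigma/n$ to every coordinate, where $\hat\sigma$ is the mini-batch average of $\sigma(u_i)$.

Let $\bar u$ and $q$ be the averages of $u_i$ and $u_i^2$ over $[n]$, and put $V=q-\bar u^2$. Since $K\preceq I$ and $D^2\preceq D$, one step changes $u^\top K^{-1}u$ by at most

$$-2\eta\,u^\top D\sigma(u)+\eta^2\sigma(u)^\top D\sigma(u)\le0 .$$

Thus $q\le s^2+m_0^2/\mu\le2s^2$ on every run.

Each step increases $\|u\|_\infty$ by at most $\eta|\hat\sigma|/n$. Up to iteration $t$, this norm is therefore bounded independently of $n$. The increments of $\bar u$, of $V$ and of $\sum\eta|\hat\sigma|/n$ are then $O_s(1/n)$, and there are $O_s(n)$ of them. By Doob's inequality, the martingale parts of these three processes tend to zero uniformly in probability.

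The conditional mean of $|\hat\sigma|$ is at most $C\sqrt q\le Cs$. With probability tending to one, we thus have $\|u\|_\infty\le Cs\tau_*$ throughout.

*Evolution of the moments.* Measure time by $\tau=\eta j/n$ at iteration $j$, and let an overline denote an average over $[n]$. Up to $O_s(1/n)$, the drifts of $\bar u$ and $V$ are

$$-\mu\,\overline{\sigma(u)}\qquad\text{and}\qquad-2\Big(\overline{u\sigma(u)}-\bar u\,\overline{\sigma(u)}\Big)+h\,\overline{\sigma(u)^2}.$$

Expanding $\sigma$ gives the following equations, in integrated form and up to errors that vanish in probability as $n\to\infty$:

$$\bar u'=-\mu(\bar u+\beta q)+O(s\tau_*q),\qquad V'=-2V+hq+O(s\tau_*q).\tag{12}$$

The first gives $\bar u=O(s^2)$. The second then gives $V=s^2e^{-(2-h)\tau}+O(s^3\tau_*)$. Substituting this into the first,

$$\bar u(\tau)=\big(A(\eta/b)-A(h)\big)s^2e^{-\mu\tau}+A(h)s^2e^{-(2-h)\tau}+O(s^3\tau_*).\tag{13}$$

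For $b'=b+1$ the first coefficient is nonzero. Since $e^{-\mu\tau_*}=s^{1/4}$, we get

$$q(\tau_*)\ge\bar u(\tau_*)^2\ge cs^{9/2}.$$

For $b'=b$ that coefficient vanishes, so $|\bar u|\le C(s^2e^{-\tau}+s^3\tau_*)$. Since $h\le1/2$, equation (12) also gives $V'\le-V+C\bar u^2$. Hence

$$q(\tau_*)\le C\big(s^2e^{-\tau_*}+s^6\tau_*^2\big)\le Cs^5 .$$

These estimates hold with probability tending to one. Since $q\le2s^2$ on every run, we also have $\mathbb Eq\le Cs^5$ for size $b$ when $n$ is large.

*Conclusion.* The stochastic gradient is $\psi''(a)X^\top D\sigma(u)$. Its conditional second moment and the excess loss are both at most $Cq$.

On the event $\|u\|_\infty\le Cs\tau_*$, the excess loss is at least $cq$. So is the conditional variance of the gradient, by (1), the bound $\Gamma(K)\succeq\mu(1-1/n)I$, and $c_{b'}\to1/b'$.

The variance and the expected excess loss are therefore at most $Cs^5$ for size $b$, and at least $cs^{9/2}$ for size $b+1$. Choosing $s$ small and then $n$ large makes both ratios exceed $M$. ∎
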